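\documentclass[journal,letterpaper]{IEEEtran}

\usepackage[noadjust]{cite}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\vt}{{\boldsymbol{\theta}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ent}{\mathbb{H}}
\newcommand{\Dom}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{Optimal Memory Algorithm with Strongly Adaptive Regret for Convex Losses: $\log T$ Bits Per Coordinate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much memory high-dimensional online convex optimization needs in a changing environment. The known algorithms with $O(\sqrt{|I|\log T})$ regret on every interval $I$, or with minimax dynamic regret, keep at least of order $\log T$ iterates. In dimension $d$, this is of order $d\log^2T$ bits. We show that a whole ensemble of restarted gradient descent learners can be read from the digits of one mixed-radix counter. With slowly growing radices, we obtain $O(\sqrt{|I|\log T})$ regret on every interval from $(1+o(1))\,d\log_2T+O(\log^2T)$ bits deterministically. Randomization halves the leading term. We prove that both leading constants are optimal, even for learners that only compete against a fixed decision. The same constants are approached arbitrarily closely with minimax dynamic regret. Hence, when $d/\log T\to\infty$, adapting to change costs no memory to leading order.
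\end{abstract}

\section{Introduction}
Learning from a data stream whose behavior changes over time is a basic task in sequential prediction \cite{cesa_book}, source coding \cite{willems} and control \cite{gradu}. The standard solution runs many copies of a learner side by side. For large models, the memory taken by even one copy is a practical concern \cite{golovin}. This paper asks how much of the additional memory is necessary.

\subsection{Online Convex Optimization}
At each time $t$, a learner selects a point $\vt_t$ in a convex subset of $\mathbb{R}^d$. It then incurs a convex loss $l_t(\vt_t)$ and observes a subgradient. No statistical assumption is made on the losses. Online gradient descent stores one vector, and its loss over $T$ rounds exceeds that of the best fixed decision by $O(\sqrt T)$ \cite{zinkevich}. This excess is the static regret.

\subsection{Notions of Regret in a Changing Environment}
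A fixed decision is a weak benchmark when the environment drifts, and two stronger measures are in common use. A \emph{strongly adaptive} learner has small regret on every interval $I$ against the best decision for that interval \cite{hazan2009,daniely}. The standard guarantee is $O(\sqrt{|I|\log T})$ \cite{jun}. The \emph{dynamic regret} compares the learner with a moving sequence of decisions whose path length $P$ is unknown. Its minimax order is $\sqrt{T(1+P)}$ \cite{ader}.

\subsection{Ensembles and Their Cost}
Both guarantees are obtained by mixing base learners that work at different time scales. The algorithms in \cite{daniely,jun,ader} keep $\Theta(\log T)$ of them. The two measures are handled together with $O(\log^2T)$ learners in \cite{zhang2020} and, up to logarithmic factors in the regret, with $O(\log T)$ learners in \cite{cutkosky2020}. The work in \cite{zhao2025} reduces the number of projections to one per round, but still stores the ensemble. Recent methods also rely on logarithmically many active learners \cite{jacobsen2026,yang2026}.

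Lu and Hazan \cite{luhazan} single out the overhead of the ensemble, measured in running time, as the main open problem of the area. They keep only $O(\gamma^{-1}\log\log T)$ learners, at the price of the larger regret $O(|I|^{(1+\gamma)/2}\sqrt{\log T})$.

For mixable losses, Gokcesu and Gokcesu \cite{source} build hyper-experts that rerun a base algorithm with nested periods, each period being assembled from copies of the preceding one. They let the ratio of consecutive periods diverge slowly. The number of scales then becomes sub-logarithmic, while the price of the large ratios stays small. Schedules with a fixed large ratio appear in \cite{gyorgy,zhang2018}. These works trade time against regret. We use the idea of \cite{source} to save memory.

\subsection{Learning with Limited Memory}
Memory has to be counted in bits, since one real number can encode many. Finite-state prediction of binary sequences is studied in \cite{meron}. For prediction with expert advice, memory sublinear in the number of experts is studied in \cite{srinivas,pengzhang,pengrub}. For static regret, randomized rounding reduces the precision that gradient descent needs \cite{golovin}.

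A gradient descent learner tuned to the time scale $2^k$ is ordinarily stored with at least of order $k$ bits per coordinate. An ensemble over all scales therefore takes of order $d\log^2T$ bits, against $d\log T$ for a single learner. To our knowledge, it has been open whether this gap is necessary.

\subsection{Contributions and Organization}
We show that the gap is not necessary, and we find the leading constant. For $O(\sqrt{|I|\log T})$ regret on every interval, with $T\to\infty$ and $d/\log T\to\infty$, the least possible memory is
\begin{align*}
(1+o(1))\,d\log_2T&\quad\text{bits for deterministic learners},\\
(\tfrac12+o(1))\,d\log_2T&\quad\text{bits for randomized learners}.
\end{align*}
Table~\ref{tab} compares our deterministic algorithms with earlier ones.

\begin{table}[t]
\centering
\caption{Regret on an interval $I$, where $P_I$ is the path length of the competition. Our algorithms store $O(\log^2T)$ further bits, independently of $d$.}\label{tab}
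\setlength{\tabcolsep}{3pt}
\begin{tabular}{lll}
\toprule
Work & Order of regret & Memory\\
\midrule
\cite{jun} & $\sqrt{|I|\log T}$ & $O(\log T)$ vectors\\
\cite{zhang2020} & $\sqrt{|I|(P_I+\log T)}$ & $O(\log^2T)$ vectors\\
\cite{cutkosky2020} & $\sqrt{|I|(1+P_I)}\,\mathrm{polylog}\,T$ & $O(\log T)$ vectors\\
\cite{luhazan} & $|I|^{(1+\gamma)/2}\sqrt{\log T}$ & $O(\frac{\log\log T}{\gamma})$ vectors\\
Sec.~\ref{sec:geo} & $\sqrt{|I|(1+P_I+\log(T/|I|))}$ & $O(d\log T)$ bits\\
Sec.~\ref{sec:opt} & $\sqrt{|I|\log T}$ & $(1+o(1))d\log_2T$ bits\\
\bottomrule
\end{tabular}
\end{table}

In the schedule of \cite{source}, the runtimes of all hyper-experts are remainders of one clock. We replace this clock by the running sum of the gradients, so that the \emph{iterates} of all hyper-experts become remainders of one vector. Each scale then wastes only a constant number of bits per coordinate. Diverging ratios make the total waste negligible. The same device controls the losses in our deterministic lower bound.

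\subsubsection{Problem Description}
Section~\ref{sec:pre} defines the regret and the memory model.
\subsubsection{Algorithmic Framework}
Section~\ref{sec:alg} reduces the problem to quantized linear gains and describes the mixture.
\subsubsection{Algorithm Design}
Section~\ref{sec:des} constructs the counter and bounds its memory and regret for arbitrary radices.
\subsubsection{Fixed Radix}
Section~\ref{sec:geo} obtains minimax dynamic regret with a leading memory term within a factor $1+\gamma$ of the optimum, for any fixed $\gamma>0$.
\subsubsection{Growing Radices}
Section~\ref{sec:opt} obtains strongly adaptive regret with the optimal leading constant.
\subsubsection{Lower Bounds}
Section~\ref{sec:low} proves the matching lower bounds.
\subsubsection{Conclusion}
Section~\ref{sec:con} summarizes the results and states what remains open.

\section{Problem Description}\label{sec:pre}
Norms are Euclidean, $\log$ has base $2$, $\ln$ is the natural logarithm and $\log^+x=\max\{0,\log x\}$. Constants in $O(\cdot)$ are absolute unless a subscript says otherwise.

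\subsection{Regret on an Interval}
We use the usual boundedness conditions. General bounds on the domain and on the subgradients are handled by rescaling.

\begin{assumption}\label{ass}
The domain $\Dom$ is a nonempty closed convex subset of the unit ball of $\mathbb{R}^d$. Each $l_t$ is convex, and the learner observes a subgradient $\nabla_t$ of $l_t$ at $\vt_t$ with $\|\nabla_t\|\le1$.
\end{assumption}

For an interval $I=\{r,\ldots,s\}$ and a competition $u_r,\ldots,u_s\in\Dom$, the regret and the path length are
\begin{align*}
R_I\triangleq\sum_{t\in I}\big(l_t(\vt_t)-l_t(u_t)\big),\quad P_I\triangleq\sum_{t=r+1}^s\|u_t-u_{t-1}\|.
\end{align*}
Strongly adaptive regret is the case $P_I=0$. Dynamic regret is the case $I=\{1,\ldots,T\}$. Static regret imposes both conditions. We always have $R_I\le2|I|$.

\subsection{The Memory Model}
\begin{definition}\label{def:mem}
A learner uses $B$ bits if it has states $\sigma_t\in\{0,1\}^B$, with $\sigma_0$ fixed, such that
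\begin{align*}
\vt_t=F_t(\sigma_{t-1}),\qquad\sigma_t=G_t(\sigma_{t-1},\nabla_t)
\end{align*}
for some measurable maps $F_t,G_t$. For a randomized learner, these maps may also depend on a random seed.
\end{definition}

Thus $B$ counts the information about the past losses that is kept between rounds. The time index and the seed are free, which only strengthens the lower bounds. Our algorithms use no time index and never reread a random bit.

\section{Algorithmic Framework}\label{sec:alg}
The algorithm takes an integer $q\ge1$, which sets the accuracy $\eps\triangleq2^{-q}$, and a sequence of powers of two
\begin{align}
2=\rho_1<\rho_2<\cdots<\rho_K=2^q.\label{radii}
\end{align}
We call these numbers the \emph{radii}. They take the place of the periods in \cite{source}. There are two versions of the algorithm:
\begin{align*}
\text{deterministic:}&\quad\rho_0=\eps,\quad\kappa=2,\\
\text{randomized:}&\quad\rho_0=1,\quad\kappa=1.
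\end{align*}
In both, $\log(\rho_K/\rho_0)=\kappa q$. We use the nested grids
\begin{align}
\Lambda_k\triangleq\frac{\rho_k}{8\lceil\sqrt d\rceil}\,\mathbb{Z}^d,\qquad\Lambda_0\supset\Lambda_1\supset\cdots\supset\Lambda_K.
\end{align}
Every point of $\mathbb{R}^d$ lies within distance $\rho_k/16$ of $\Lambda_k$.

\subsection{Reduction to Quantized Linear Gains}
The algorithm forms a point $x_t\in\mathbb{R}^d$ and plays its Euclidean projection $\vt_t$ onto $\Dom$. Let $\nu_t$ be the unit vector along $x_t-\vt_t$, with $\nu_t=0$ if $x_t=\vt_t$. Define
\begin{align}
v_t\triangleq-\nabla_t-\alpha_t\nu_t,\qquad\alpha_t\triangleq\max\{0,-\ip{\nabla_t}{\nu_t}\}.\label{vt}
\end{align}
The next lemma is the reduction of \cite{cutkosky2018,cutkosky2020}. We include its short proof.

\begin{lemma}\label{lem:red}
We have $\|v_t\|\le\|\nabla_t\|$ and, for every $u\in\Dom$,
\begin{align*}
l_t(\vt_t)-l_t(u)\le\ip{v_t}{u-x_t}.
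\end{align*}
\begin{proof}
The vector $-v_t$ is either $\nabla_t$ or its projection onto the hyperplane orthogonal to $\nu_t$, which gives the first claim. Next,
\begin{align*}
\ip{v_t}{u-x_t}={}&\ip{\nabla_t}{\vt_t-u}+\alpha_t\ip{\nu_t}{\vt_t-u}\\
&+\|x_t-\vt_t\|\big(\ip{\nabla_t}{\nu_t}+\alpha_t\big).
\end{align*}
The first term is at least $l_t(\vt_t)-l_t(u)$ by convexity. The second is nonnegative because $\vt_t$ is the projection of $x_t$. The third is nonnegative by the choice of $\alpha_t$.
\end{proof}
\end{lemma}

We round $v_t$ to a vector $g_t\in\Lambda_0$. The deterministic version rounds each coordinate toward zero, so that
\begin{align}
\|g_t\|\le\|\nabla_t\|,\qquad\|v_t-g_t\|\le\eps/8.\label{detq}
\end{align}
The randomized version rounds each coordinate to one of its two neighboring grid values without bias, as in \cite{golovin}. Then
\begin{align}
\E[g_t\mid v_t,\text{past}]=v_t,\qquad\|v_t-g_t\|\le1/8.\label{randq}
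\end{align}
In both versions, $\|g_t\|\le9/8$.

\subsection{Mixture of Hyper-Experts}
Each radius $\rho_k$, $1\le k\le K$, has a hyper-expert with an estimate $z_{k,t}\in\mathbb{R}^d$. For $j\in\{0,\ldots,q\}$, let $k(j)$ be the smallest $k\ge1$ with $\rho_k\ge2^j$. We start from $x_{q+1,t}=0$ and set, for $j=q,\ldots,0$,
\begin{align}
x_{j,t}=(1-w_{j,t})\,x_{j+1,t}+w_{j,t}\,z_{k(j),t},\label{mix}
\end{align}
where $w_{j,t}\in[0,1]$. The output is $x_t\triangleq x_{0,t}$. Chains of two-way mixtures over time scales go back to \cite{kapralov,danielymansour}. In ours, one hyper-expert may enter the chain several times. This lets us use few vectors while keeping a scalar weight for every dyadic scale.

\subsection{Important Definitions}
\begin{definition}\label{def:reg}
For a given interval $I$ and competition, the expert regrets, the regrets of the partial mixtures and the gradient energy are
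\begin{align*}
E_k&\triangleq\sum_{t\in I}\ip{g_t}{u_t-z_{k,t}},\\
Q_j&\triangleq\sum_{t\in I}\ip{g_t}{u_t-x_{j,t}},\qquad V_I\triangleq\sum_{t\in I}\|g_t\|^2.
\end{align*}
\end{definition}

By Lemma~\ref{lem:red},
\begin{align}
R_I\le Q_0+\sum_{t\in I}\ip{v_t-g_t}{u_t-x_t}.\label{split}
\end{align}

\begin{definition}\label{def:radix}
The radices are the ratios $\rho_k/\rho_{k-1}$ for $2\le k\le K$. We write $M$ for the largest one, with $M=2$ if $K=1$. In particular, $\rho_{k(j)}\le M2^j$ for every $j$.
\end{definition}

\section{Algorithm Design}\label{sec:des}
It remains to specify the estimates $z_{k,t}$ and the weights $w_{j,t}$. We do this for arbitrary radii and choose the radii afterwards.

\subsection{Hyper-Expert Scheme Design}
We store $K$ \emph{digits} $a_{k,t}\in\Lambda_{k-1}$, which are initially zero. The vector $g_t$ is added to the lowest digit. A digit whose norm reaches its radius passes a rounded copy of itself to the next digit and keeps the rounding error. Formally, let $c_{0,t}=g_t$. For $k=1,\ldots,K$, put $b=a_{k,t}+c_{k-1,t}$ and
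\begin{align}
c_{k,t}&=\begin{cases}\text{a point of $\Lambda_k$ nearest to $b$},&\|b\|\ge\rho_k,\\0,&\|b\|<\rho_k,\end{cases}\label{carry}\\
a_{k,t+1}&=b-c_{k,t}.\label{digit}
\end{align}
Ties are broken by a fixed rule, and the last carry $c_{K,t}$ is discarded. Since the grids are nested, $a_{k,t+1}\in\Lambda_{k-1}$. This is a vector form of a signed-digit counter \cite{avizienis}.

The hyper-experts have no storage of their own. They are the scaled partial sums of the digits:
\begin{align}
y_{k,t}\triangleq\sum_{i=1}^ka_{i,t},\qquad z_{k,t}\triangleq\frac{4}{\rho_k}\,y_{k,t}.\label{expert}
\end{align}

\begin{lemma}\label{lem:counter}
For all $t$ and $1\le k\le K$,
\begin{enumerate}
\item $y_{k,t+1}=y_{k,t}+g_t-c_{k,t}$;
\item $\|a_{k,t}\|<\rho_k$, $\|y_{k,t}\|\le2\rho_k$ and $\|z_{k,t}\|\le8$;
\item if $c_{k,t}\ne0$, then $\|c_{k,t}\|\ge15\rho_k/16$ and $\|y_{k,t+1}\|\le\rho_k/8$.
\end{enumerate}
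\begin{proof}
Summing $a_{i,t+1}=a_{i,t}+c_{i-1,t}-c_{i,t}$ over $i\le k$ gives the first claim.

The new digit has norm at most $\rho_k/16$ in the first case of \eqref{carry}, and less than $\rho_k$ in the second. Since $\sum_{i=1}^k\rho_i\le2\rho_k$, the second claim follows.

Suppose that $c_{k,t}\ne0$. Then $\|b\|\ge\rho_k$, so $\|c_{k,t}\|\ge15\rho_k/16$. Also $c_{k-1,t}\ne0$, because $\|a_{k,t}\|<\rho_k$. By induction, every digit $i\le k$ falls in the first case of \eqref{carry}. Hence $\|y_{k,t+1}\|\le\sum_{i=1}^k\rho_i/16\le\rho_k/8$.
\end{proof}
\end{lemma}

Thus the $k^{th}$ hyper-expert takes gradient steps of size $4/\rho_k$, and it restarts near the origin whenever its digit carries. All faster hyper-experts restart at the same time. By \eqref{mix}, we also have $\|x_{j,t}\|\le8$ for all $j$.

\subsection{Weighting Scheme Design}
We use a clipped and rounded form of the Prod update \cite{cesa2007,sani}. Define
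\begin{align*}
\lambda_j\triangleq4^{j-q},\quad\mu_j\triangleq2^{-j-6},\quad\Gamma_{j,t}\triangleq\ip{g_t}{z_{k(j),t}-x_{j+1,t}}.
\end{align*}
Starting from $w_{j,1}=\lambda_j$, we set
\begin{align}
w^*&=\min\big\{1,\max\{\lambda_j,\,w_{j,t}(1+\mu_j\Gamma_{j,t})\}\big\},\nonumber\\
w_{j,t+1}&=\eps^4\lfloor w^*/\eps^4\rfloor.\label{weight}
\end{align}
Since $\lambda_j$ is a multiple of $\eps^4$, the weight stays in $[\lambda_j,1]$. Algorithm~\ref{alg} collects the steps.

\begin{algorithm}[t]
\caption{Mixture over a Mixed-Radix Counter}\label{alg}
\begin{algorithmic}[1]
\STATE Set all digits to zero and $w_{j,1}=\lambda_j$ for all $j$
\FOR{$t=1,2,\ldots$}
\STATE Compute $x_t$ from \eqref{expert} and \eqref{mix}
\STATE Play the projection $\vt_t$ of $x_t$ and observe $\nabla_t$
\STATE Compute $v_t$ from \eqref{vt} and round it to $g_t\in\Lambda_0$
\STATE Update the weights by \eqref{weight}
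\STATE Update the digits by \eqref{carry} and \eqref{digit}
\STATE Keep only the digits and the weights
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Complexity}
\begin{theorem}\label{thm:mem}
Algorithm~\ref{alg} uses at most
\begin{align*}
B=d\,(\kappa q+7K)+4q(q+1)
\end{align*}
bits, regardless of the number of rounds.
\begin{proof}
An integer vector of norm at most $2^p\sqrt d$, where $p\ge0$ is an integer, can be stored in $d(p+3)$ bits by a Golomb code \cite{golomb}. For each coordinate, we write its sign, the $p$ lowest bits of its absolute value, and the remaining quotient in unary followed by a stop bit. The $\ell_1$ norm of the vector is at most $2^pd$, so the quotients sum to at most $d$.

In units of the spacing of $\Lambda_{k-1}$, the digit $a_{k,t}$ is an integer vector. By Lemma~\ref{lem:counter}, its norm is at most
\begin{align*}
8\lceil\sqrt d\rceil\,\rho_k/\rho_{k-1}\le16\sqrt d\,\rho_k/\rho_{k-1}.
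\end{align*}
It therefore takes $d(\log(\rho_k/\rho_{k-1})+7)$ bits. The logarithms telescope to $\log(\rho_K/\rho_0)=\kappa q$.

Each of the $q+1$ weights is a multiple of $2^{-4q}$ in $(0,1]$ and takes $4q$ bits. The digits and the weights determine $x_t$ and $\vt_t$, so nothing else is needed in Definition~\ref{def:mem}.
\end{proof}
\end{theorem}

\begin{remark}
The vectors $z_{k,t}$ and $x_{j,t}$ for $j\ge1$ need not be formed even within a round. The point $x_t$ is a linear combination of the digits, and all $\Gamma_{j,t}$ follow from the $K$ inner products $\ip{g_t}{a_{k,t}}$. A round takes one subgradient, one projection and $O(dK+q)$ arithmetic operations. Its temporary storage is $O(1)$ vectors and $O(q)$ scalars.
\end{remark}

\subsection{Regret Analysis}
We first show that every carry pays for itself. What the hyper-expert earns before a restart covers what the competition earns from the carried vector.

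\begin{lemma}\label{lem:expert}
For every interval, every competition and every $k$,
\begin{align*}
E_k\le12\rho_k+2\rho_kP_I+2V_I/\rho_k.
\end{align*}
\begin{proof}
We drop the index $k$. By Lemma~\ref{lem:counter},
\begin{align*}
\|y_t+g_t\|^2&=\|y_{t+1}+c_t\|^2\\
&\ge\|y_{t+1}\|^2+\|c_t\|\big(\|c_t\|-2\|y_{t+1}\|\big)\\
&\ge\|y_{t+1}\|^2+\rho\|c_t\|/2,
\end{align*}
whether or not $c_t=0$. Expanding the left side and multiplying by $2/\rho$ gives
\begin{align*}
\ip{g_t}{z_t}\ge\|c_t\|+\frac2\rho\big(\|y_{t+1}\|^2-\|y_t\|^2-\|g_t\|^2\big).
\end{align*}
We sum over $I=\{r,\ldots,s\}$ and use $\|y_r\|\le2\rho$ to get
\begin{align}
\sum_{t\in I}\ip{g_t}{z_t}\ge\sum_{t\in I}\|c_t\|-8\rho-\frac{2V_I}{\rho}.\label{gain}
\end{align}
For the competition, we write $g_t=c_t+y_{t+1}-y_t$ and sum by parts:
\begin{align}
\sum_{t\in I}\ip{g_t}{u_t}={}&\sum_{t\in I}\ip{c_t}{u_t}+\ip{y_{s+1}}{u_s}-\ip{y_r}{u_r}\nonumber\\
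&-\sum_{t=r+1}^s\ip{y_t}{u_t-u_{t-1}}\nonumber\\
\le{}&\sum_{t\in I}\|c_t\|+4\rho+2\rho P_I.\label{compgain}
\end{align}
Subtracting \eqref{gain} from \eqref{compgain} cancels the carries and proves the lemma.
\end{proof}
\end{lemma}

\begin{lemma}\label{lem:mixture}
For every $j\in\{0,\ldots,q\}$ and $\omega\in[\lambda_j,1]$,
\begin{align*}
Q_j\le{}&(1-\omega)Q_{j+1}+\omega\big(E_{k(j)}+4V_I/2^j\big)\\
&+2^{j+6}\big(1+2(q-j)+\eps^2|I|\big).
\end{align*}
\begin{proof}
We drop the index $j$ from $w,\Gamma,\mu,\lambda$. From \eqref{mix},
\begin{align}
Q_j=(1-\omega)Q_{j+1}+\omega E_{k(j)}+\sum_{t\in I}(\omega-w_t)\Gamma_t.\label{decomp}
\end{align}
Let $\Psi(w)=w-\omega\ln w$, which is convex with its minimum at $\omega$. Put $\beta=\mu\Gamma_t$ and $\tilde w=w_t(1+\beta)$. Since $|\Gamma_t|\le16\|g_t\|\le18$, we have $|\beta|\le1/2$, and so $\ln(1+\beta)\ge\beta-\beta^2$. Therefore,
\begin{align*}
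(\omega-w_t)\beta\le\Psi(w_t)-\Psi(\tilde w)+\omega\beta^2.
\end{align*}
The clipped value $w^*$ lies between $\tilde w$ and $\omega$, so $\Psi(w^*)\le\Psi(\tilde w)$. For the rounding,
\begin{align*}
\Psi(w_{t+1})-\Psi(w^*)\le\ln\frac{w^*}{w_{t+1}}\le\frac{\eps^4}{\lambda}\le\eps^2.
\end{align*}
Combining these three inequalities,
\begin{align*}
\mu(\omega-w_t)\Gamma_t\le\Psi(w_t)-\Psi(w_{t+1})+256\,\omega\mu^2\|g_t\|^2+\eps^2.
\end{align*}
On $[\lambda,1]$, we have $0\le\Psi\le1+\ln(1/\lambda)\le1+2(q-j)$. We sum over $I$, divide by $\mu=2^{-j-6}$ and substitute into \eqref{decomp}.
\end{proof}
\end{lemma}

From now on, regret bounds for the deterministic version hold for every loss sequence, simultaneously for all intervals and competitions. For the randomized version, they hold in expectation for every interval and competition fixed in advance.

\begin{theorem}\label{thm:regret}
For every $j\in\{0,\ldots,q\}$, Algorithm~\ref{alg} satisfies
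\begin{align*}
R_I\le{}&16\rho_{k(j)}(1+P_I)+384\cdot2^j(1+q-j)\\
&+6V_I/2^j+138\,\eps|I|.
\end{align*}
\begin{proof}
For $i\le j$, we have $2^i\le\rho_{k(i)}\le\rho_{k(j)}$. Hence, Lemma~\ref{lem:expert} gives
\begin{align*}
E_{k(i)}+4V_I/2^i\le12\rho_{k(j)}(1+P_I)+6V_I/2^i.
\end{align*}
We apply Lemma~\ref{lem:mixture} with $\omega_j=1$ at index $j$, and with $\omega_i=\lambda_i$ at $i=j-1,\ldots,0$. The resulting upper bounds are nonnegative, so the factors $1-\omega_i$ can be dropped:
\begin{align*}
Q_0\le{}&\sum_{i=0}^j\omega_i\Big(12\rho_{k(j)}(1+P_I)+\frac{6V_I}{2^i}\Big)\\
&+\sum_{i=0}^j2^{i+6}\big(1+2(q-i)+\eps^2|I|\big).
\end{align*}
We have $\sum_{i<j}\lambda_i\le1/3$, $\sum_{i<j}\lambda_i2^{-i}\le\eps$ and $\sum_{i\le j}2^{i+6}\eps^2\le128\eps$. Moreover,
\begin{align*}
\sum_{i=0}^j2^i\big(1+2(q-i)\big)\le2^j\big(6+4(q-j)\big).
\end{align*}
Since $6\eps V_I\le8\eps|I|$, the stated bound holds for $Q_0$ with $136$ in place of $138$.

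It remains to bound the sum in \eqref{split}. In the deterministic version, it is at most $9\eps|I|/8$ by \eqref{detq} and $\|u_t-x_t\|\le9$. In the randomized version, it has mean zero by \eqref{randq}.
\end{proof}
\end{theorem}

\begin{corollary}\label{cor:general}
Let $L=M(1+P_I)+\log^+\big(1/(\eps^2|I|)\big)$. On every interval of an unbounded horizon,
\begin{align*}
R_I=O\big(\sqrt{|I|L}+\eps|I|\big).
\end{align*}
\begin{proof}
If $L\ge|I|$, we use $R_I\le2|I|$. Otherwise, let $j$ be the largest index in $\{0,\ldots,q\}$ with $2^j\le\sqrt{|I|/L}$. If $j=q$, then $V_I/2^j=O(\eps|I|)$. If $j<q$, then $2^{j+1}>\sqrt{|I|/L}$, so $V_I/2^j=O(\sqrt{|I|L})$ and
\begin{align*}
q-j\le1+\frac12\log\frac{L}{\eps^2|I|}=O(L).
\end{align*}
In both cases, the first two terms in Theorem~\ref{thm:regret} are $O(2^jL)=O(\sqrt{|I|L})$, because $\rho_{k(j)}\le M2^j$.
\end{proof}
\end{corollary}

\section{Near-Optimal Memory Algorithm with Minimax~Dynamic~Regret}\label{sec:geo}
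In this section and the next, we fix a horizon $T\ge16$, consider intervals in $\{1,\ldots,T\}$ and take
\begin{align}
q=\lceil\tfrac12\log T\rceil.\label{q}
\end{align}
Then $\eps|I|\le\sqrt{|I|}$ and $\eps^{-2}\le4T$. We begin with a fixed radix $2^m$, i.e.,
\begin{align}
\rho_{k+1}=\min\{2^m\rho_k,\,2^q\}.\label{geo}
\end{align}

\begin{corollary}\label{cor:geo}
Let $\gamma\in(0,1]$ and $m=\lceil7/\gamma\rceil$. The radii in \eqref{geo} give
\begin{align*}
B&\le(1+\gamma)\frac\kappa2\,d\log T+O(d+\log^2T),\\
R_I&=O_\gamma\Big(\sqrt{|I|\big(1+P_I+\log(T/|I|)\big)}\Big).
\end{align*}
In particular, the dynamic regret against any competition of path length $P$ is $O_\gamma(\sqrt{T(1+P)})$.
\begin{proof}
We have $K\le q/m+2$, so $7K\le\gamma\kappa q+14$. Also $M\le2^m$. The claims follow from Theorem~\ref{thm:mem} and Corollary~\ref{cor:general}.
\end{proof}
\end{corollary}

\begin{remark}
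A gradient-dependent bound costs only a constant factor in memory. Take the deterministic version with $m=1$ and $q=\lceil\log T\rceil$, and let $L=P_I+\log T$. Theorem~\ref{thm:regret}, with the largest $j$ such that $2^j\le\max\{1,\sqrt{V_I/L}\}$, and \eqref{detq} give
\begin{align*}
R_I=O\Big(\sqrt{L\textstyle\sum_{t\in I}\|\nabla_t\|^2}+L\Big)
\end{align*}
with $O(d\log T+\log^2T)$ bits.
\end{remark}

\section{Asymptotically Optimal Memory Algorithm with Strongly~Adaptive~Regret}\label{sec:opt}
With a fixed radix, the term $7K$ in Theorem~\ref{thm:mem} is a constant fraction of the memory. Following \cite{source}, we let the radices diverge slowly, so that $K$ becomes sub-logarithmic. For a fixed competition, $M$ enters Corollary~\ref{cor:general} additively, next to a term that can be as large as $\log T$. Radices up to $\log T$ therefore do not affect the bound $O(\sqrt{|I|\log T})$. We choose
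\begin{align}
\rho_{k+1}=\min\{2^{\lfloor\log(k+1)\rfloor}\rho_k,\,2^q\}.\label{fact}
\end{align}

\begin{theorem}\label{thm:upper}
The radii in \eqref{fact} give
\begin{align*}
B&\le\frac\kappa2\,d\log T+O\Big(\frac{d\log T}{\log\log T}+\log^2T\Big),\\
R_I&=O\Big(\sqrt{|I|(1+P_I)\log T}\Big).
\end{align*}
In particular, the strongly adaptive regret is $O(\sqrt{|I|\log T})$.
\begin{proof}
For $k<K$, we have
\begin{align*}
q>\log\rho_k=1+\sum_{i=2}^k\lfloor\log i\rfloor=\Omega(k\log k).
\end{align*}
Hence $K=O(q/\log q)$. Every radix is at most $K$, so $M=O(\log T)$. The claims follow from Theorem~\ref{thm:mem} and Corollary~\ref{cor:general}.
\end{proof}
\end{theorem}

Faster growth lowers the second-order term further, and still attains the regret of \cite{luhazan}.

\begin{corollary}\label{cor:double}
Let $\gamma\in(0,1]$ and
\begin{align*}
\log\rho_{k+1}=\min\{\lceil(1+\gamma)\log\rho_k\rceil,\,q\}.
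\end{align*}
Then, against a fixed competition,
\begin{align*}
B&\le\frac\kappa2\,d\log T+O\big(\gamma^{-1}d\log\log T+\log^2T\big),\\
R_I&=O\big(|I|^{(1+\gamma)/2}+\sqrt{|I|\log T}\big).
\end{align*}
\begin{proof}
We have $K=O(\gamma^{-1}\log q)$, which gives the memory. If $|I|<q$, we use $R_I\le2|I|$. Otherwise, we apply Theorem~\ref{thm:regret} with the largest $j$ such that $2^j\le\sqrt{|I|/q}$, and use $\rho_{k(j)}\le2\cdot2^{(1+\gamma)j}$.
\end{proof}
\end{corollary}

\begin{remark}
The strongly adaptive bounds of the randomized version also hold with high probability. For a fixed competition, the sum in \eqref{split} is at most
\begin{align*}
\Big\|\sum_{t\in I}(v_t-g_t)\Big\|+\Big|\sum_{t\in I}\ip{v_t-g_t}{x_t}\Big|.
\end{align*}
A sum of $n$ Euclidean martingale differences of norm at most $b$ has norm at least $x$ with probability at most $2e^{-x^2/(2nb^2)}$ \cite{pinelis}. By a union bound, with probability at least $1-\delta$, both terms are $O(\sqrt{|I|\log(T/\delta)})$ for all intervals at once. The bound on $Q_0$ holds surely.
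\end{remark}

\section{Matching Memory Lower Bounds for Static~Regret}\label{sec:low}
Let $\Dom$ be the unit ball. In this section, the learner is arbitrary and is only required to have small static regret.

\subsection{Randomized Learners}
A standard volume argument shows that the learner needs enough bits to name one accurate decision.

\begin{theorem}\label{thm:lowrand}
If a randomized learner with $B$ bits has expected static regret at most $R$ on every loss sequence that satisfies Assumption~\ref{ass}, then
\begin{align*}
B\ge d\big(\log(T/R)-1\big).
\end{align*}
\begin{proof}
Draw $u$ uniformly from the unit ball and let $l_t(\vt)=\|\vt-u\|$ for all $t$. Given the seed, $\vt_t$ lies in a fixed set of at most $2^B$ points. Hence $\Pr(\|\vt_t-u\|\le x)\le2^Bx^d$. With $x_0=2^{-B/d}$,
\begin{align*}
\E\|\vt_t-u\|\ge\int_0^{x_0}\big(1-(x/x_0)^d\big)\,dx\ge x_0/2.
\end{align*}
The competition $u$ has zero loss, so $R\ge Tx_0/2$.
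\end{proof}
\end{theorem}

\subsection{Deterministic Learners}
A deterministic learner needs twice as many bits. If two blocks of inputs lead to the same state, an adversary can exchange them without being noticed. The state must therefore describe the sum of the recent inputs accurately, at every time scale. We add up this information over nested windows. Accounting for information over several time scales is also the basis of the streaming lower bound for the coin problem \cite{braverman}.

Let $q\ge1$ be an integer with $4^q\le T$, and let $\eps=2^{-q}$. Put
\begin{align*}
\mathcal{C}=[-d^{-1/2},d^{-1/2}]^d,\qquad\mathcal{U}=\{\pm d^{-1/2}\}^d.
\end{align*}
We use the linear losses $l_t(\vt)=-\ip{g_t}{\vt}$, where $g_t$ now denotes an arbitrary input in $\mathcal{C}$. Fix a deterministic learner with $B$ bits such that
\begin{align}
\sum_{t=1}^T\ip{g_t}{u-\vt_t}\le\eps T\label{promise}
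\end{align}
for all $g_1,\ldots,g_T\in\mathcal{C}$ and all $u\in\mathcal{U}$. Expectations and entropies below refer to independent inputs that are uniform on $\mathcal{C}$. We write $\Ent$ for entropy and $h$ for differential entropy, both in bits.

\begin{definition}\label{def:psi}
Let $1\le n\le\tau\le T$. Define $\psi_{\tau,n}(u,\sigma,\sigma')$ as the supremum of
\begin{align*}
\sum_{t=\tau-n+1}^{\tau}\ip{g_t}{u-\vt_t}
\end{align*}
over all input blocks in $\mathcal{C}^n$ that take the learner from the state $\sigma$ at time $\tau-n$ to the state $\sigma'$ at time $\tau$. Let
\begin{align*}
A(\tau,n)\triangleq\E\,\psi_{\tau,n}(u,\sigma_{\tau-n},\sigma_\tau),
\end{align*}
where $u$ is uniform on $\mathcal{U}$ and independent of the inputs.
\end{definition}

\begin{lemma}\label{lem:splice}
For $1\le n\le N\le T/2$, the average of $A(\tau,n)$ over $\tau\in\{N,\ldots,T\}$ is at most $2\eps n$.
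\begin{proof}
Consider the times $\tau\in\{N,\ldots,T\}$ in one residue class modulo $n$. Their blocks $\{\tau-n+1,\ldots,\tau\}$ are disjoint. For a realization of $u$ and of the inputs, replace the inputs in each block by ones that approach the supremum in $\psi_{\tau,n}(u,\sigma_{\tau-n},\sigma_\tau)$. The states at the block boundaries do not change, and neither do the decisions outside the blocks. Applying \eqref{promise} to the new sequence and passing to the supremum gives
\begin{align*}
\sum_\tau\psi_{\tau,n}(u,\sigma_{\tau-n},\sigma_\tau)+\sum_{t\text{ outside}}\ip{g_t}{u-\vt_t}\le\eps T.
\end{align*}
The second sum has mean zero, because $g_t$ is centered and independent of $(u,\vt_t)$. Adding the at most $n$ residue classes gives $\sum_{\tau=N}^TA(\tau,n)\le\eps nT$. This sum has at least $T/2$ terms.
\end{proof}
\end{lemma}

We need two classical facts \cite{cover}. First, a real random variable $X$ satisfies $h(X)\le\log(2e\,\E|X|)$, since the Laplace law maximizes the entropy. Second, independent real random variables with densities satisfy the entropy power inequality $2^{2h(X+Y)}\ge2^{2h(X)}+2^{2h(Y)}$.

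\begin{lemma}\label{lem:info}
For $0\le n'<n\le\tau$, we have $A(\tau,n)+\sqrt{n'}>0$ and
\begin{multline*}
\Ent(\sigma_\tau\mid\sigma_{\tau-n})-\Ent(\sigma_\tau\mid\sigma_{\tau-n'})\\
\ge d\log\frac{\sqrt{n-n'}}{e\big(A(\tau,n)+\sqrt{n'}\big)}.
\end{multline*}
\begin{proof}
Let $Z=(\sigma_{\tau-n},\sigma_\tau)$, and split the sum over the window into
\begin{align*}
\Delta=\sum_{t=\tau-n+1}^{\tau-n'}g_t,\qquad\Delta'=\sum_{t=\tau-n'+1}^{\tau}g_t.
\end{align*}
The vector $\Delta$ has a bounded density with compact support, and $Z$ takes finitely many values. Hence, the conditional densities below exist and the differential entropies of $\Delta$ are finite.

We first couple the competition with $\Delta$, one coordinate at a time, in the manner of the Rosenblatt transform \cite{rosenblatt}. Let $\xi_i$ be the smallest conditional median of the coordinate $\Delta_i$ given $(Z,\Delta_1,\ldots,\Delta_{i-1})$, and put
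\begin{align*}
\tilde u_i=d^{-1/2}\,\mathrm{sign}(\Delta_i-\xi_i).
\end{align*}
Each sign is fair given $Z$ and the earlier coordinates. Therefore, $\tilde u$ is uniform on $\mathcal{U}$ and independent of $Z$, and so $A(\tau,n)=\E\,\psi_{\tau,n}(\tilde u,Z)$.

The realized block is admissible in the supremum that defines $\psi_{\tau,n}$. Moreover, $\E\ip{g_t}{\vt_t}=0$, $\E\|\Delta'\|\le\sqrt{n'}$ and $\E[\xi_i\tilde u_i]=0$. It follows that
\begin{align*}
A(\tau,n)&\ge\E\ip{\Delta+\Delta'}{\tilde u}\\
&\ge\frac1{\sqrt d}\sum_{i=1}^d\E|\Delta_i-\xi_i|-\sqrt{n'}.
\end{align*}
This proves the positivity claim. By the chain rule, the Laplace bound and the concavity of the logarithm,
\begin{align}
h(\Delta\mid Z)&\le\sum_{i=1}^dh(\Delta_i-\xi_i)\nonumber\\
&\le d\log\frac{2e\big(A(\tau,n)+\sqrt{n'}\big)}{\sqrt d}.\label{hup}
\end{align}

Next, $\Delta$ is independent of $\sigma_{\tau-n}$. Its coordinates are independent, and each is a sum of $n-n'$ independent uniform variables on an interval of length $2/\sqrt d$. The entropy power inequality gives
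\begin{align}
h(\Delta\mid\sigma_{\tau-n})\ge d\log\frac{2\sqrt{n-n'}}{\sqrt d}.\label{hlow}
\end{align}
The difference $h(\Delta\mid\sigma_{\tau-n})-h(\Delta\mid Z)$ is the mutual information between $\Delta$ and $\sigma_\tau$ given $\sigma_{\tau-n}$. Let $Y$ be the list of the inputs summed in $\Delta$. By data processing, this information is at most
\begin{align*}
\Ent(\sigma_\tau\mid\sigma_{\tau-n})-\Ent(\sigma_\tau\mid\sigma_{\tau-n},Y).
\end{align*}
The pair $(\sigma_{\tau-n},Y)$ determines $\sigma_{\tau-n'}$ and is independent of the later inputs. Hence, the last entropy equals $\Ent(\sigma_\tau\mid\sigma_{\tau-n'})$. Subtracting \eqref{hup} from \eqref{hlow} proves the lemma.
\end{proof}
\end{lemma}

Each use of Lemma~\ref{lem:info} loses a constant number of bits per coordinate, just as each digit does in Theorem~\ref{thm:mem}. Geometric window lengths would therefore lose the leading constant. We again use unbounded ratios, so that only $O(\log q)$ windows are needed.

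\begin{theorem}\label{thm:lowdet}
Let $q\ge1$ and $4^q\le T$. Every deterministic learner that satisfies \eqref{promise} with $\eps=2^{-q}$ uses
\begin{align*}
B\ge d\big(2q-4\lceil\log q\rceil-4\big)
\end{align*}
bits.
\begin{proof}
Let $J=\lceil\log q\rceil$ and $q_i=\lceil q/2^i\rceil$, so that $q=q_0>q_1>\cdots>q_J=1$. We use the window lengths $n_{-1}=0$ and $n_i=4^{q-q_i}$ for $0\le i\le J$. Then $n_0=1$ and $n_J\le T/4$. For $i\ge1$, we have $2q_i\ge q_{i-1}$, and hence
\begin{align}
\eps n_i=2^{q-2q_i}\le\sqrt{n_{i-1}},\qquad n_i-n_{i-1}\ge\tfrac34n_i.\label{windows}
\end{align}
For $\tau\in\{n_J,\ldots,T\}$, we sum Lemma~\ref{lem:info} over the pairs $(n',n)=(n_{i-1},n_i)$. The left sides telescope to $\Ent(\sigma_\tau\mid\sigma_{\tau-n_J})\le B$. We then average over $\tau$. The convexity of $-\log$ and Lemma~\ref{lem:splice} give
\begin{align*}
\frac Bd\ge\sum_{i=0}^J\log\frac{\sqrt{n_i-n_{i-1}}}{e\big(2\eps n_i+\sqrt{n_{i-1}}\big)}.
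\end{align*}
The term $i=0$ equals $q-\log(2e)\ge q-3$. By \eqref{windows}, each other term is at least
\begin{align*}
\log\sqrt{\frac{n_i}{n_{i-1}}}-\log(2\sqrt3\,e)\ge q_{i-1}-q_i-4.
\end{align*}
The total is at least $(q-3)+(q-1)-4J$.
\end{proof}
\end{theorem}

\subsection{The Optimal Memory}
Fix a constant $C\ge1$ that is at least the constant in the regret bound of Theorem~\ref{thm:upper}. Let $B_{\mathrm{det}}(d,T)$ be the least memory of a deterministic learner on the unit ball with $R_I\le C\sqrt{|I|\log T}$ for every interval and every fixed competition. Define $B_{\mathrm{rand}}(d,T)$ in the same way for randomized learners and expected regret.

\begin{corollary}\label{cor:main}
If $T\to\infty$ and $d/\log T\to\infty$, then
\begin{align*}
\frac{B_{\mathrm{det}}(d,T)}{d\log T}\to1,\qquad\frac{B_{\mathrm{rand}}(d,T)}{d\log T}\to\frac12.
\end{align*}
Both limits stay the same if the regret bound is required only on $I=\{1,\ldots,T\}$.
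\begin{proof}
The upper bounds are given by Theorem~\ref{thm:upper} with $\kappa=2$ and $\kappa=1$. For the lower bounds, let $R=C\sqrt{T\log T}$ and
\begin{align*}
q=\lfloor\log(T/R)\rfloor=\tfrac12\log T-O_C(\log\log T).
\end{align*}
For large $T$, we have $q\ge1$, $4^q\le T$ and $R\le2^{-q}T$. Theorems~\ref{thm:lowdet} and~\ref{thm:lowrand} then apply, and they use only the static regret.
\end{proof}
\end{corollary}

\begin{remark}
The results also describe smaller memories, with no horizon. Take any $\eps=2^{-q}$ and the radii in \eqref{fact}. By Corollary~\ref{cor:general}, the regret against a fixed competition is $O(\sqrt{|I|q}+\eps|I|)$ on every interval. As $q\to\infty$ with $d/q\to\infty$, this takes $(2+o(1))\log(1/\eps)$ bits per coordinate deterministically, and $(1+o(1))\log(1/\eps)$ with randomization. By Theorems~\ref{thm:lowdet} and~\ref{thm:lowrand}, the same amounts are necessary for a long-run average static regret of $O(\eps)$.
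\end{remark}

\section{Conclusion}\label{sec:con}
We determined the memory needed for strongly adaptive online convex optimization when the dimension is much larger than $\log T$. It is $(1+o(1))\log_2T$ bits per coordinate for deterministic learners and half as much for randomized learners. These are also the amounts needed for static regret alone. Minimax dynamic regret is achievable within a factor $1+\gamma$ of them for every fixed $\gamma>0$. The algorithm and the deterministic lower bound both rest on nested scales with unbounded ratios, the device used in \cite{source} to reduce the number of restarts.

Our bounds do not match when $d=O(\log T)$, where the $O(\log^2T)$ bits of the scalar weights are no longer negligible. We also leave open the exact second-order term, and whether the regret constant in Corollary~\ref{cor:geo} has to grow as $\gamma\to0$.

\begin{thebibliography}{99}

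\bibitem{cesa_book}
N.~Cesa-Bianchi and G.~Lugosi, \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.

\bibitem{willems}
F.~M.~J. Willems, ``Coding for a binary independent piecewise-identically-distributed source,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, no.~6, 1996.

\bibitem{gradu}
P.~Gradu, E.~Hazan, and E.~Minasyan, ``Adaptive regret for control of time-varying dynamics,'' arXiv:2007.04393, 2020.

\bibitem{golovin}
D.~Golovin, D.~Sculley, H.~B. McMahan, and M.~Young, ``Large-scale learning with less RAM via randomization,'' in \emph{Proc. ICML}, 2013.

\bibitem{zinkevich}
M.~Zinkevich, ``Online convex programming and generalized infinitesimal gradient ascent,'' in \emph{Proc. ICML}, 2003.

\bibitem{hazan2009}
E.~Hazan and C.~Seshadhri, ``Efficient learning algorithms for changing environments,'' in \emph{Proc. ICML}, 2009.

\bibitem{daniely}
A.~Daniely, A.~Gonen, and S.~Shalev-Shwartz, ``Strongly adaptive online learning,'' in \emph{Proc. ICML}, 2015.

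\bibitem{jun}
K.-S. Jun, F.~Orabona, S.~Wright, and R.~Willett, ``Improved strongly adaptive online learning using coin betting,'' in \emph{Proc. AISTATS}, 2017.

\bibitem{ader}
L.~Zhang, S.~Lu, and Z.-H. Zhou, ``Adaptive online learning in dynamic environments,'' in \emph{Proc. NeurIPS}, 2018.

\bibitem{zhang2020}
L.~Zhang, S.~Lu, and T.~Yang, ``Minimizing dynamic regret and adaptive regret simultaneously,'' in \emph{Proc. AISTATS}, 2020.

\bibitem{cutkosky2020}
A.~Cutkosky, ``Parameter-free, dynamic, and strongly-adaptive online learning,'' in \emph{Proc. ICML}, 2020.

\bibitem{zhao2025}
P.~Zhao, Y.-F. Xie, L.~Zhang, and Z.-H. Zhou, ``Efficient methods for non-stationary online learning,'' \emph{J. Mach. Learn. Res.}, vol.~26, 2025.

\bibitem{jacobsen2026}
A.~Jacobsen, E.~Esposito, H.~Qiu, and M.~Zhang, ``Strongly adaptive online learning with time-varying movement costs,'' arXiv:2610.32740, 2026.

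\bibitem{yang2026}
S.~Yang, W.~Yang, and L.~Zhang, ``Strongly adaptive online learning achieves uniform discounted regret,'' arXiv:2610.39292, 2026.

\bibitem{luhazan}
Z.~Lu and E.~Hazan, ``On the computational efficiency of adaptive and dynamic regret minimization,'' arXiv:2207.00646, 2022.

\bibitem{source}
K.~Gokcesu and H.~Gokcesu, ``Near-linear time algorithm with near-logarithmic regret per switch for mixable/exp-concave losses,'' arXiv preprint, Sep. 2021.

\bibitem{gyorgy}
A.~Gy\"orgy, T.~Linder, and G.~Lugosi, ``Efficient tracking of large classes of experts,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~11, 2012.

\bibitem{zhang2018}
L.~Zhang, T.~Yang, R.~Jin, and Z.-H. Zhou, ``Dynamic regret of strongly adaptive methods,'' in \emph{Proc. ICML}, 2018.

\bibitem{meron}
E.~Meron and M.~Feder, ``Finite-memory universal prediction of individual sequences,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, no.~7, 2004.

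\bibitem{srinivas}
V.~Srinivas, D.~P. Woodruff, Z.~Xu, and S.~Zhou, ``Memory bounds for the experts problem,'' in \emph{Proc. STOC}, 2022.

\bibitem{pengzhang}
B.~Peng and F.~Zhang, ``Online prediction in sub-linear space,'' in \emph{Proc. SODA}, 2023.

\bibitem{pengrub}
B.~Peng and A.~Rubinstein, ``Near optimal memory-regret tradeoff for online learning,'' in \emph{Proc. FOCS}, 2023.

\bibitem{cutkosky2018}
A.~Cutkosky and F.~Orabona, ``Black-box reductions for parameter-free online learning in Banach spaces,'' in \emph{Proc. COLT}, 2018.

\bibitem{kapralov}
M.~Kapralov and R.~Panigrahy, ``Prediction strategies without loss,'' in \emph{Proc. NeurIPS}, 2011.

\bibitem{danielymansour}
A.~Daniely and Y.~Mansour, ``Competitive ratio vs regret minimization: Achieving the best of both worlds,'' in \emph{Proc. ALT}, 2019.

\bibitem{avizienis}
A.~Avizienis, ``Signed-digit number representations for fast parallel arithmetic,'' \emph{IRE Trans. Electron. Comput.}, vol.~EC-10, no.~3, 1961.

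\bibitem{cesa2007}
N.~Cesa-Bianchi, Y.~Mansour, and G.~Stoltz, ``Improved second-order bounds for prediction with expert advice,'' \emph{Mach. Learn.}, vol.~66, 2007.

\bibitem{sani}
A.~Sani, G.~Neu, and A.~Lazaric, ``Exploiting easy data in online optimization,'' in \emph{Proc. NeurIPS}, 2014.

\bibitem{golomb}
S.~W. Golomb, ``Run-length encodings,'' \emph{IEEE Trans. Inf. Theory}, vol.~12, no.~3, 1966.

\bibitem{pinelis}
I.~Pinelis, ``Optimum bounds for the distributions of martingales in Banach spaces,'' \emph{Ann. Probab.}, vol.~22, no.~4, 1994.

\bibitem{braverman}
M.~Braverman, S.~Garg, and D.~P. Woodruff, ``The coin problem with applications to data streams,'' in \emph{Proc. FOCS}, 2020.

\bibitem{cover}
T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd~ed. Wiley, 2006.

\bibitem{rosenblatt}
M.~Rosenblatt, ``Remarks on a multivariate transformation,'' \emph{Ann. Math. Statist.}, vol.~23, no.~3, 1952.

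\end{thebibliography}

\end{document}
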